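# Exact recovery and the breakdown point of the $L^1$-tracking functional for the Robin inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a Robin coefficient in a simply connected planar $\mathcal C^{1,\beta}$ domain from one nonnegative flux, by minimizing the $L^1$ misfit on an arc $M$ separated from the Robin boundary. The coefficient is constrained by $\varphi_-\le\varphi\le\varphi_+$, and there is no penalty term. We determine how many outliers this method tolerates.

The minimizer is unique for all data. It equals the true coefficient, whatever the errors on any set of sufficiently small measure, if and only if that coefficient alternates between $\varphi_-$ and $\varphi_+$ with finitely many switches. With $k$ switches, the largest admissible measure is comparable to $(k+1)^{-2}$, uniformly in their positions.

For outliers on a single arc, lying in a fixed compact part of $M$ or at an end of $M$, we find the exact threshold as $k\to\infty$: recovery breaks down when the harmonic measures of the arc, seen from the switching points, add up to $1$. If the coefficient is strictly between the bounds on a set of positive measure, outliers of measure $\eta$ cause a worst-case error of exact order $\sqrt\eta$ in a weak norm.

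## Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Jordan domain of class $\mathcal C^{1,\beta}$, $0<\beta<1$. Two points cut its boundary into open arcs $\Gamma_1$ and $\Gamma_2$. Measurements are taken on an open arc $M$ with $\overline M\subset\Gamma_1$. Fix a flux $\Phi\in\mathcal C^0_0(\Gamma_1)$ with $\Phi\ge0$ and $\Phi\not\equiv0$. Fix also $\varphi_\pm\in L^\infty(\Gamma_2)$ with $0\le\varphi_-<\varphi_+$ a.e. and $\varphi_-\not\equiv0$, and set
$$\mathcal D=\{\varphi\in L^\infty(\Gamma_2):\ \varphi_-\le\varphi\le\varphi_+\}.$$
For $\varphi\in\mathcal D$, the state $u_\varphi$ solves
$$(RP)\qquad \Delta u=0\ \text{ in }\Omega,\qquad \partial_nu=\Phi\ \text{ on }\Gamma_1,\qquad \partial_nu+\varphi u=0\ \text{ on }\Gamma_2 .$$
Given $f\in L^1(M)$, we consider
$$(OP)\qquad \min_{\psi\in\mathcal D}\ \mathcal F(\psi),\qquad \mathcal F(\psi)=\int_M|u_\psi-f| .$$

Chaabane, Ferchichi and Kunisch [8] introduced this problem, with $\varphi_-=c\chi_{\mathcal K}$ and $\varphi_+=c'$, and studied the differentiability of $\mathcal F$. They chose the $L^1$ norm because they expected it to resist outliers and to reduce the need for regularization. Our purpose is to find out how far this is true.

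Let $\mathcal B_k$ be the set of $\varphi\in\mathcal D$ for which $\Gamma_2$ can be cut into at most $k+1$ arcs, on each of which $\varphi=\varphi_-$ a.e. or $\varphi=\varphi_+$ a.e. Such *bang-bang* coefficients describe finitely many corroded patches on a sound boundary. Let $k(\varphi)$ be the least $k$ with $\varphi\in\mathcal B_k$, or $\infty$ if there is none. The corresponding cut points are the *switching points* of $\varphi$.

In the first part we reduce the Robin problem to a Cauchy transform. In the second part we deduce that, if $\varphi-\psi$ has at most $k$ sign changes, then $u_\psi-u_\varphi$ behaves on $M$ like a polynomial of degree $C(k+1)$. The coefficients are only assumed measurable. In the third part we show that $(OP)$ has exactly one solution $\psi_f$ for every $f$, and we bound its number of switches when the data cannot be fitted exactly.

The last part contains the main results. Write $|E|$ for arclength and define the *breakdown point*
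$$\eta^*(\varphi)=\sup\big\{\eta\in[0,|M|]:\ \psi_f=\varphi\ \text{ whenever }\ |\{f\ne u_\varphi\}|\le\eta\big\}.$$
We prove in Theorem 5 that, with constants independent of $\varphi\in\mathcal D$,
$$\frac{c}{(k(\varphi)+1)^2}\ \le\ \eta^*(\varphi)\ \le\ \frac{C}{(k(\varphi)+1)^2}.$$
The minimization runs over all of $\mathcal D$, so neither $k(\varphi)$ nor the bang-bang form is known to the method.

For an arc $A\subset M$, let $\omega(\cdot,A)$ be the bounded harmonic function with values $\chi_A$ on $M$ and zero normal derivative on $\partial\Omega\setminus\overline M$. If $y_1,\dots,y_k$ are the switching points of $\varphi$, put
$$N_\varphi(A)=\sum_{j=1}^k\omega(y_j,A).$$
Theorem 6 shows that, as $k\to\infty$, the threshold for rejecting outliers on $A$ is $N_\varphi(A)=1$. It holds for arcs in a fixed compact part of $M$ and for arcs at an end of $M$. The threshold involves neither the flux nor the bounds $\varphi_\pm$.

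Theorem 7 treats evenly scattered outliers of any proportion below one half, as well as step-function models with unknown values and jumps. Theorem 8 gives matching upper and lower error bounds for coefficients that leave the bounds on a set of positive measure.

The Robin inverse problem has a large literature. Logarithmic stability for regular coefficients is proved in [2, 7], uniqueness for bounded coefficients in [4, 8], and Lipschitz stability on a known partition in [22]. Convergent reconstruction methods are given in [6] and, for a transmission problem, in [13]. Bang-bang Robin coefficients in optimal design are studied in [18].

For $L^1$ fitting, Clason and Jin [9] developed a semismooth Newton method. The closest analysis of outliers is due to Hohage and Werner [14] and to König, Werner and Hohage [15]. The latter obtain, under source conditions, error bounds polynomial in $\eta$ for Tikhonov regularization of exponentially ill-posed problems. To our knowledge, neither exact recovery in the presence of outliers nor a matching obstruction was known for the Robin problem.

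For linear spaces, exact $L^1$ recovery is Logan's phenomenon [17, 12]. For polynomials of degree $k$ the threshold has order $k^{-2}$ [5, 19]; see [3] for model spaces and [25] for recent sharp trigonometric results. Here the differences of states span an infinite-dimensional space and depend nonlinearly on rough coefficients. Our main task is to show that they nevertheless have a local bandwidth, determined by the switching points.

We use several known ideas. Division by a positive solution removes the Robin term, as in [23]. The similarity principle of Bers and Vekua [24] was applied to Robin problems in [4]. That sign changes control the growth of harmonic functions goes back to Gelfond; see [20]. The special role of bang-bang functions under two-sided bounds is familiar from the Markov moment problem [16].

## 1 Reduction of the Robin problem to a Cauchy transform

Unless indicated otherwise, the positive constants $c,C$ depend only on $\Omega,\Gamma_2,M,\Phi,\varphi_\pm$. We write $\|\cdot\|_M$ for the norm of $L^1(M)$. We use three facts from [8].

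- The map $\varphi\mapsto u_\varphi$ is decreasing and $\inf_{\overline\Omega}u_\varphi>0$ (Lemmas 2 and 3 there).
- If $u_\varphi=u_\psi$ on $M$, then $\varphi=\psi$ (Theorem 5 there).
- $(OP)$ has a solution (Theorem 1 there; the weak-$*$ compactness proof applies unchanged to our bounds).

For $\varphi\in\mathcal D$ and real $G\in L^2(\partial\Omega)$, let $R_\varphi G\in H^1(\Omega)$ be the harmonic function $w$ with $\partial_nw+\varphi\chi_{\Gamma_2}w=G$. Data given on an arc are extended by zero. The operator $R_\varphi$ is symmetric on $L^2(\partial\Omega)$.

Since $\varphi\ge\varphi_-$, the problem is uniformly coercive, and so $\|w\|_{L^2(\partial\Omega)}+\|\partial_nw\|_{L^2(\partial\Omega)}\le C\|G\|_{L^2}$. By the Kellogg–Warschawski theorem [21], a conformal map of the disc onto $\Omega$ has a continuous nonvanishing derivative on the closed disc. Fourier series on the disc then give
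$$\|R_\varphi G\|_{\mathcal C(\overline\Omega)}+\|R_\varphi G\|_{H^1(\partial\Omega)}\le C\|G\|_{L^2(\partial\Omega)} .\tag{1}$$
For $\varphi,\psi\in\mathcal D$ we have
$$c\le u_\varphi\le C,\qquad u_\psi-u_\varphi=R_\varphi\big((\varphi-\psi)u_\psi\big).\tag{2}$$

Let $\Theta$ map the upper half-plane conformally onto $\Omega$, sending $J=(-1,1)$ to $M$ and $\infty$ to a point of $\Gamma_1\setminus\overline M$. Then $\Gamma_2$ corresponds to a bounded interval $I$ with $\overline I\cap\overline J=\emptyset$. We identify functions with their compositions with $\Theta$, and extend them to $\mathbb C$ by $w(\bar z)=w(z)$. Put
$$q=\varphi|\Theta'|\chi_I,\qquad g=G|\Theta'|,\qquad L\rho(z)=-\frac1\pi\int_{\mathbb R}\log|z-t|\,\rho(t)\,dt .$$
Write $\partial=\partial/\partial z$, and let $\delta_{\mathbb R}$ be length measure on $\mathbb R$. If $\rho$ is bounded with compact support, then $L\rho\in W^{1,4}_{loc}(\mathbb C)$ and
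$$\partial L\rho(z)=\frac1{2\pi}\int\frac{\rho(t)}{t-z}\,dt,\qquad \bar\partial\partial L\rho=-\tfrac12\rho\,\delta_{\mathbb R}.\tag{3}$$
If $G$ is bounded and vanishes outside $\Gamma_2\cup M$, then $w=R_\varphi G$ satisfies
$$\int(g-qw)\,dt=0,\qquad w=\text{const}+L(g-qw).\tag{4}$$
Indeed, both sides of the second identity have finite Dirichlet integral and the same Neumann data.

**Lemma 1** *For each $\varphi\in\mathcal D$ there is a continuous function $\gamma$ on $\mathbb C$ such that*
$$\gamma=\mathrm{const}-L(q\gamma),\qquad \gamma\ge c,\qquad \Big|\gamma(z)-\frac{|I|}{\pi}\log(1+|z|)\Big|\le C .$$

**Proof:** Let $r=R_\varphi G$ with $g=\chi_I+qL\chi_I$, and put $\gamma=r-L\chi_I$. The first and third assertions follow from (4) and (1).

Choose $R>1$, independent of $\varphi$, such that $\overline I\subset(-R,R)$ and $\gamma\ge1$ for $|z|\ge R$. Fix a nonzero continuous flux $\Phi^*\ge0$ supported in $\Theta((2R,3R))$. Applying (2) to this flux and scaling it, we may assume that $u^*=R_\varphi\Phi^*$ satisfies $c\le u^*\le1$ for all $\varphi\in\mathcal D$.

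On the upper half-disc of radius $R$, the harmonic function $\gamma-u^*$ is nonnegative on the semicircle and satisfies the homogeneous Robin condition on the diameter. Testing with its negative part gives $\gamma\ge u^*\ge c$. ■

**Lemma 2** *Let $\varphi\in\mathcal D$, let $G$ be bounded and vanish outside $\Gamma_2\cup M$, and let $w=R_\varphi G$. There is a function $s:\mathbb C\to\mathbb C$, real on $\mathbb R$, such that outside $\operatorname{supp}g$ the quotient $w/\gamma$ is $\mathcal C^1$ and*
$$\gamma\,\partial\Big(\frac w\gamma\Big)=e^{s}H,\qquad H(z)=\frac1{2\pi}\int\frac{e^{-s(t)}g(t)}{t-z}\,dt .\tag{5}$$
*On each compact set, the $\mathcal C^{0,1/2}$ norm of $s$ is bounded independently of $\varphi$ and $G$.*

**Proof:** Let $a=\partial\gamma/\gamma$. By (3) and Lemma 1, we have $|a|\le C(1+\log^+(1/|\mathrm{Im}\,z|))$, and $|a|\le C/(|z|\log|z|)$ for large $|z|$. Hence $\|a\|_{L^4(\mathbb C)}\le C$.

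Put $Z=\gamma\partial(w/\gamma)=\partial w-aw$. By mollification, the product rule for $\bar\partial$ holds when one factor is in $W^{1,4}_{loc}$ and the other is in $L^4_{loc}$ with a measure as its $\bar\partial$ derivative. Thus $\bar\partial a=\frac12q\delta_{\mathbb R}-|a|^2$, and
$$\bar\partial Z=-\tfrac12(g-qw)\delta_{\mathbb R}-\tfrac12qw\,\delta_{\mathbb R}+|a|^2w-a\bar\partial w=-\tfrac12g\,\delta_{\mathbb R}-a\overline Z .$$
Let $h=-a\overline Z/Z$, with $h=0$ where $Z=0$, and define
$$s(z)=-\frac1\pi\int_{\mathbb C}h(\xi)\Big(\frac1{\xi-z}-\frac1\xi\Big)dA(\xi).$$
By [1, Chapter V], $s\in W^{1,4}_{loc}$, $\bar\partial s=h$, $s(0)=0$, and $|s(z)-s(z')|\le C\|h\|_{L^4}|z-z'|^{1/2}$. Since $h(\bar z)=\overline{h(z)}$, the function $s$ is real on $\mathbb R$. Moreover,
$$\bar\partial(e^{-s}Z)=-\tfrac12e^{-s}g\,\delta_{\mathbb R}=\bar\partial H,$$
so $e^{-s}Z-H$ is entire.

For any $\epsilon>0$ we have $|h(\xi)|\le\epsilon/|\xi|$ outside a large disc. That disc contributes a bounded term to $s$. For $|z|\ge2$, its exterior contributes at most
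$$\frac\epsilon\pi\int_{|\xi|>1}\frac{|z|\,dA(\xi)}{|\xi|^2|\xi-z|}\le C\epsilon\log|z| .$$
As $Z=O(1/|z|)$, the function $e^{-s}Z-H$ tends to zero at infinity, and so it vanishes. Finally, $e^sH$ is continuous outside $\operatorname{supp}g$, which gives the $\mathcal C^1$ assertion. ■

The density $e^{-s}g$ in (5) has the same sign as $g$, and is comparable to it in size.

Let $\zeta(z)$ be the inverse of $z=\frac12(\zeta+\zeta^{-1})$ with $|\zeta|<1$. It is real and monotone on $\overline I$. The point $\zeta=e^{i\theta-y}$ corresponds to $z=\cos(\theta+iy)$. Fix $y_0>0$ with $\zeta(\overline I)\subset\{|\zeta|<e^{-2y_0}\}$. To a set $Y=\{t_1,\dots,t_d\}\subset I$ we attach $\xi_j=\zeta(t_j)$ and
$$B_Y(\zeta)=\prod_{j=1}^d\frac{\zeta-\xi_j}{1-\xi_j\zeta},\qquad \tau_Y(\theta)=\sum_{j=1}^d\frac{1-\xi_j^2}{|e^{i\theta}-\xi_j|^2}.$$
Estimating each term, and applying Taylor's formula to each factor, we obtain for $0\le y\le y_0$
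$$cd\le\tau_Y\le Cd,\qquad|\tau_Y'|\le Cd,\qquad \big|\log|B_Y(e^{i\theta-y})|+y\tau_Y(\theta)\big|\le Cdy^2 .\tag{6}$$
After reflection, $\omega(\cdot,A)$ is harmonic measure in $\widehat{\mathbb C}\setminus\overline J$. So if $Y$ is the set of switching points of $\varphi$ and $A=\{\cos\theta:\theta_1<\theta<\theta_2\}$ with $0\le\theta_1<\theta_2\le\pi$, Poisson's formula gives
$$N_\varphi(A)=\frac1\pi\int_{\theta_1}^{\theta_2}\tau_Y(\theta)\,d\theta .\tag{7}$$

## 2 Polynomial behaviour of $u_\psi-u_\varphi$ and Hölder stability

We say that $\varphi-\psi$ has *at most $k$ sign changes* if, for some $Y=\{t_1,\dots,t_d\}\subset I$ with $d\le k$,
$$(\varphi-\psi)(t)\prod_{j=1}^d(t-t_j)\quad\text{is a.e. nonnegative or a.e. nonpositive on }I.\tag{8}$$
If $\varphi\in\mathcal B_k$, then (8) holds for every $\psi\in\mathcal D$, with $Y$ the set of switching points of $\varphi$.

We write $\|\cdot\|_p$ for the norm of $L^p(J,dx)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_M$ are equivalent.

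**Lemma 3** *Let $\varphi,\psi\in\mathcal D$ satisfy (8). Put $w=u_\psi-u_\varphi$ and $\Lambda=\|w\|_{\mathcal C^1(\overline J)}$. Then $W(\theta)=w(\cos\theta)$ extends holomorphically to $|\mathrm{Im}\,\theta|\le y_0$, and*
$$|W(\theta\pm iy)|\le C\Lambda\exp\big(y\tau_Y(\theta)+Cdy^2\big)\qquad(0\le y\le y_0),\tag{9}$$
$$\int_I|\varphi-\psi|\prod_{j=1}^d|t-t_j|\,dt\le C^{d+1}\Lambda .\tag{10}$$

**Proof:** Apply Lemma 2 with $G=(\varphi-\psi)u_\psi$. On $J$ we have $\partial w=w'/2$, so $|H|\le C\Lambda$ there.

*Step 1: Estimate of $H$.* Let $K(\zeta)=B_Y(\zeta)H(\frac12(\zeta+\zeta^{-1}))$. Then $|K|\le C\Lambda$ on the unit circle. With $\xi=\zeta(t)$,
$$\frac1{t-z}=\frac{2\xi\zeta}{(\zeta-\xi)(1-\xi\zeta)} .$$
Subtracting the pole at $\zeta=\xi$ under the integral sign gives
$$K(\zeta)=\int_I\frac{\nu(t)\,dt}{\zeta-\xi}+K_0(\zeta),\qquad \nu(t)=\frac{\xi^2B_Y(\xi)}{\pi(1-\xi^2)}\,e^{-s(t)}g(t),$$
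where $K_0$ is holomorphic on the closed unit disc. By (8), $\nu$ has constant sign. Therefore
$$\int_I|\nu|\,dt=\Big|\frac1{2\pi i}\oint_{|\zeta|=1}K\,d\zeta\Big|\le C\Lambda .$$
This proves (10), because $|B_Y(\zeta(t))|\ge c^d\prod|t-t_j|$.

It also bounds the integral term of $K$ by $C\Lambda$ on $e^{-y_0}\le|\zeta|\le1$. The maximum principle then gives $|K_0|\le C\Lambda$, and so $|K|\le C\Lambda$ on this annulus. By (6),
$$|H(\cos(\theta+iy))|\le C\Lambda\exp\big(y\tau_Y(\theta)+Cdy^2\big).\tag{11}$$

*Step 2: Return to $w$.* The right side of (11) increases with $y$. By (5) it also bounds $\nabla(w/\gamma)$, up to a constant. Integrating along $y\mapsto\cos(\theta+iy)$ gives the same bound for $w$, and hence for $\partial w=e^sH+aw$.

The function $w$ is harmonic and even in the ellipse swept out by these curves. Thus $w|_J$ has a holomorphic extension there, with derivative $2\partial w$. One more integration proves (9). ■

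We shall use the classical inequalities of Nikolskii, Markov and Bernstein [10, 11]. For a polynomial $P$ of degree at most $m$, where $m\ge1$,
$$\|P\|_\infty+\|P'\|_1\le Cm^2\|P\|_1,\qquad\|P'\|_\infty\le m^2\|P\|_\infty,\qquad\|\sqrt{1-x^2}\,P'\|_1\le Cm\|P\|_1 .\tag{12}$$

**Theorem 1** *Let $\varphi,\psi\in\mathcal D$, let $\varphi-\psi$ have at most $k$ sign changes, and put $w=u_\psi-u_\varphi$. There is a polynomial $P$ of degree at most $C(k+1)$ with $\|w-P\|_{\mathcal C^1(\overline J)}\le\|w\|_1$. Moreover,*
$$\begin{gathered}\|w\|_\infty+\|w'\|_1\le C(k+1)^2\|w\|_1,\qquad \|\sqrt{1-x^2}\,w'\|_1\le C(k+1)\|w\|_1,\\ \|w\|_{\mathcal C^1(\overline J)}\le C(k+1)^4\|w\|_1 .\end{gathered}\tag{13}$$

**Proof:** By (9), the $j$-th Chebyshev coefficient of $w$ is at most $C\Lambda e^{Ck-jy_0}$ in modulus. The partial sum $P_m$ of degree $m$ therefore satisfies
$$r_m:=\|w-P_m\|_{\mathcal C^1(\overline J)}\le C\Lambda e^{Ck-my_0/2}.$$
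By (12), $\Lambda\le C_1m^4(\|w\|_1+r_m)$. Take $m=m_0(k+1)$, where the constant integer $m_0$ is so large that $C_1m^4r_m\le\Lambda/2$ for all $k$.

Then $\Lambda\le2C_1m^4\|w\|_1$, and consequently $r_m\le\|w\|_1$. It follows that $\|P_m\|_1\le3\|w\|_1$, and (12) gives (13). ■

**Theorem 2** *If $\varphi,\psi\in\mathcal D$ and $\varphi-\psi$ has at most $k$ sign changes, then*
$$\|\varphi-\psi\|_{L^1(\Gamma_2)}\le C\,\|u_\varphi-u_\psi\|_M^{1/(k+1)},$$
*with $C$ independent of $k$.*

**Proof:** By (10) and (13), we have $\int_I|\varphi-\psi|\prod|t-t_j|\,dt\le r^{k+1}$, where $r=C\|u_\varphi-u_\psi\|_M^{1/(k+1)}$. We may assume $0<r<1$.

By Pólya's lemma, the set of real $t$ with $\prod_{j=1}^d|t-t_j|<r^d$ has length at most $4r$. This set contributes at most $Cr$ to $\int_I|\varphi-\psi|$. The rest of $I$ contributes at most $r^{k+1-d}\le r$. ■

## 3 Zeros of the adjoint state and the solution of $(OP)$

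Let $\varphi\in\mathcal D$, and let $\sigma\in L^\infty(M)$ satisfy $\|\sigma\|_{L^\infty}=1$. We call $p=R_\varphi\sigma$ the adjoint state. Take $s$ from Lemma 2 with $G=\sigma$, and put $\mu(\theta)=(e^{-s}|\Theta'|)(\cos\theta)$. As $\varphi$ and $\sigma$ vary, the weights $\mu$ are equicontinuous and satisfy $c\le\mu\le C$.

Let $S$ be the odd $2\pi$-periodic function equal to $\mu(\theta)\sigma(\cos\theta)$ on $(0,\pi)$. Write
$$S(\theta)=\sum_{j\ge1}b_j\sin j\theta,\qquad Q(\zeta)=\sum_{j\ge1}b_j\zeta^j .$$
Then $S=\mathrm{Im}\,Q(e^{i\theta})$, and $Q$ has norm at most $C$ in the Hardy space $H^2$ of the disc.

**Lemma 4** *The function $p$ has finitely many zeros in $I$. If $Y$ is any set of $d$ of them, then*
$$|Q(e^{i\theta-y})|\le Cy^{-1/2}\exp\big(-y\tau_Y(\theta)+Cdy^2\big)\qquad(0<y\le y_0).\tag{14}$$
*If moreover $\sigma(\cos\theta)=1$ a.e. on a subinterval of $(0,\pi)$ of length $\ell$, then $(d+1)\ell\le C$.*

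**Proof:** Insert in (5) the expansion
$$\frac1{z-\cos\theta}=2\sum_{j\ge1}\frac{\sin j\theta}{\sin\theta}\,\zeta(z)^j .$$
This gives $H(z)=-\frac12Q(\zeta(z))$. Thus $(p/\gamma)'=-e^sQ(\zeta(t))/\gamma$ on $I$. By Rolle's theorem, $Q\circ\zeta$ vanishes between any two zeros of $p$. Since $Q\not\equiv0$ and $\zeta(\overline I)$ is a compact subset of the disc, $p$ has finitely many zeros in $I$.

For $d\ge1$ we obtain a set $Y'$ of $d-1$ zeros of $Q\circ\zeta$ interlacing $Y$. For $d=0$ take $Y'=\emptyset$. The Poisson kernel is uniformly Lipschitz in $\xi\in\zeta(\overline I)$, so interlacing gives $|\tau_Y-\tau_{Y'}|\le C$. The quotient $Q/B_{Y'}$ has the same $H^2$ norm as $Q$, and is therefore bounded by $Cy^{-1/2}$ on $|\zeta|=e^{-y}$. Now (6) gives (14).

For the last assertion, fix a constant $y_1>0$ so small that the exponent in (14) at $y=y_1$ is at most $-c_1dy_1$. Then $|b_j|\le Ce^{(j-c_1d)y_1}$. For large $d$, the Fejér mean of $S$ of order $m=\lfloor c_1d/2\rfloor$ is thus bounded by $Cde^{-cd}$. At the midpoint of the given interval it is at least $c-C/(m\ell)$. Hence $d\ell\le C$ for large $d$. For bounded $d$ the assertion follows from $\ell\le\pi$. ■

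**Theorem 3** *For every $f\in L^1(M)$, problem $(OP)$ has exactly one solution $\psi_f$. There is no other local minimizer of $\mathcal F$ on $\mathcal D$ for the $L^\infty$ topology.*

*If $\mathcal F(\psi_f)>0$, there is $\sigma$ with $\|\sigma\|_{L^\infty(M)}=1$ and $\sigma=\operatorname{sign}(f-u_{\psi_f})$ a.e. on $\{f\neq u_{\psi_f}\}$, such that $p=R_{\psi_f}\sigma$ satisfies*
$$\psi_f=\varphi_-\ \text{ a.e. on }\{p>0\},\qquad\psi_f=\varphi_+\ \text{ a.e. on }\{p<0\}.\tag{15}$$
*In this case $k(\psi_f)<\infty$, and $p$ vanishes at every switching point of $\psi_f$.*

**Proof:**

*Step 1: The set of states is convex.* For $\varphi,\psi\in\mathcal D$ and $0\le t\le1$, the function $(1-t)u_\varphi+tu_\psi$ is the state of
$$\psi_t=\frac{(1-t)\varphi u_\varphi+t\psi u_\psi}{(1-t)u_\varphi+tu_\psi}\in\mathcal D .$$
We have $\|\psi_t-\varphi\|_{L^\infty}\le Ct$, and $t\mapsto\mathcal F(\psi_t)$ is convex. So every local minimizer is global. If the minimum is zero, uniqueness follows from identifiability.

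*Step 2: Positive minimum.* Let $\varphi$ be a minimizer with $\mathcal F(\varphi)>0$. In $L^1(M)$, separate the convex set of traces of states from the open ball of centre $f$ and radius $\mathcal F(\varphi)$. We obtain $\sigma$ of norm one with
$$\int_M\sigma(f-u_\psi)\ge\mathcal F(\varphi)\qquad\text{for all }\psi\in\mathcal D.$$
For $\psi=\varphi$ equality must hold, and this gives the sign condition on $\sigma$. Subtracting, and using (2) and the symmetry of $R_\varphi$, we get
$$0\ge\int_M\sigma(u_\psi-u_\varphi)=\int_{\Gamma_2}p\,(\varphi-\psi)\,u_\psi,\qquad p=R_\varphi\sigma .$$
Choose $\psi=\varphi_-$ on $\{p>0\}$ and $\psi=\varphi_+$ elsewhere. The last integrand is then nonnegative, so it vanishes. This is (15) for $\varphi$.

By Lemma 4, every minimizer is therefore bang-bang, and its switching points are among the finitely many zeros of $p$. If $\varphi\ne\psi$ were two minimizers, then $\psi_{1/2}$ would be a minimizer lying strictly between the bounds on a set of positive measure. This is impossible. ■

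## 4 Application to the Robin inverse problem with outliers

From now on $\varphi$ is the true coefficient, and $E\subset M$ is the measurable set carrying the outliers. The following inequality is standard in $L^1$ approximation; compare [19, Theorem 3.1].

**Lemma 5** *If $\psi,\psi_0\in\mathcal D$, $\mathcal F(\psi)\le\mathcal F(\psi_0)$ and $w=u_\psi-u_{\psi_0}$, then*
$$\int_M|w|-2\int_E|w|\le2\int_{M\setminus E}|f-u_{\psi_0}| .$$

**Proof:** Let $r=f-u_{\psi_0}$, so that $\int_M|r-w|\le\int_M|r|$. Use $|r-w|\ge|r|-|w|$ on $E$ and $|r-w|\ge|w|-|r|$ on $M\setminus E$. ■

### 4.1 Exact recovery and the breakdown point

Let $e_k(\varphi)=\inf_{\psi\in\mathcal B_k}\|u_\psi-u_\varphi\|_M$. An *end arc* is a subarc of $M$ sharing an endpoint with $M$. For $0<\eta\le|M|$, let $f_\eta$ be equal to $1+\max u_{\varphi_-}$ on an end arc of length $\eta$, and to $u_\varphi$ on the rest of $M$.

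**Theorem 4** *There are constants $c_0,C_0>0$ such that the following hold for every $\varphi\in\mathcal D$ and every integer $k\ge0$.*

*(i) If $|E|\le c_0(k+1)^{-2}$ and $f\in L^1(M)$, then*
$$\|u_{\psi_f}-u_\varphi\|_M\le5e_k(\varphi)+4\int_{M\setminus E}|f-u_\varphi| .$$

*(ii) If $C_0(k+1)^{-2}\le\eta\le|M|$ and $f=f_\eta$, then $\psi_f\in\mathcal B_k$. In particular,*
$$\|u_{\psi_f}-u_\varphi\|_M\ge e_k(\varphi).$$

**Proof:** (i) Let $\psi_0\in\mathcal B_k$ and $w=u_{\psi_f}-u_{\psi_0}$. The difference $\psi_0-\psi_f$ has at most $k$ sign changes. By (13), if $c_0$ is small,
$$\int_E|w|\le C|E|(k+1)^2\|w\|_M\le\tfrac14\|w\|_M .\tag{16}$$
Lemma 5 gives $\|w\|_M\le4\int_{M\setminus E}|f-u_\varphi|+4\|u_\varphi-u_{\psi_0}\|_M$. Apply the triangle inequality and take the infimum over $\psi_0$.

(ii) On the end arc, $f$ exceeds every state. Hence $\mathcal F(\psi_f)>0$, and the multiplier $\sigma$ of Theorem 3 equals $1$ there. In the variable $\theta$, this arc has length $\ell\ge c\sqrt\eta$. Theorem 3 and Lemma 4 give $k(\psi_f)+1\le C/\sqrt\eta$, which is at most $k+1$ if $C_0$ is large. ■

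Thus, for each individual coefficient, the worst effect of outliers of measure $\eta$ on the state is governed by the best bang-bang approximation with about $\eta^{-1/2}$ switches.

**Theorem 5** *For every $\varphi\in\mathcal D$,*
$$c\,(k(\varphi)+1)^{-2}\le\eta^*(\varphi)\le C\,(k(\varphi)+1)^{-2}.$$
*In particular, $\eta^*(\varphi)>0$ if and only if $k(\varphi)<\infty$. If $k=k(\varphi)<\infty$ and $|E|\le c_0(k+1)^{-2}$, then for every $f\in L^1(M)$,*
$$\|\psi_f-\varphi\|_{L^1(\Gamma_2)}\le C\Big(\int_{M\setminus E}|f-u_\varphi|\Big)^{1/(k+1)} .\tag{17}$$

**Proof:** If $k=k(\varphi)<\infty$, then $e_k(\varphi)=0$. Theorems 4(i) and 2 give (17), and hence the lower bound for $\eta^*$.

If $0\le j<k(\varphi)$ and $C_0(j+1)^{-2}\le\eta\le|M|$, then $\psi_{f_\eta}\in\mathcal B_j$, so $\psi_{f_\eta}\neq\varphi$. Thus $\eta^*(\varphi)\le C_0(j+1)^{-2}$. Take $j=k(\varphi)-1$, or let $j\to\infty$ if $k(\varphi)=\infty$. For $k(\varphi)=0$, use $\eta^*\le|M|$. ■

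### 4.2 The exact threshold for outliers on an arc

**Theorem 6** *Let $M_0$ be a compact subarc of $M$ and let $0<\delta<1$. There is $k_0$ such that the following hold whenever $k_0\le k(\varphi)<\infty$ and $A$ is a subarc of $M_0$ or an end arc.*

*(i) If $N_\varphi(A)\le1-\delta$, then $\psi_f=\varphi$ for every $f\in L^1(M)$ with $f=u_\varphi$ on $M\setminus A$.*

*(ii) If $N_\varphi(A)\ge1+\delta$, then $\psi_f\ne\varphi$ for every $f\in L^1(M)$ with $f>u_\varphi$ on $A$.*

The proof uses the fact that the same function $\tau_Y$ occurs in (9) and (14), with opposite signs. After rescaling, differences of states have only low frequencies and multipliers have only high frequencies. The cut-off is the same for both.

**Lemma 6** *Let $k\to\infty$ along a sequence. Let $Y_k\subset I$ have $k$ points, let $\theta_k\in\mathbb R$, and put $\tau_k=\tau_{Y_k}(\theta_k)$. Fix $\kappa\in\{-1,1\}$. Let $V_k$ be $2\pi$-periodic and holomorphic in $0<\mathrm{Im}\,\theta<y_0$, with boundary values on $\mathbb R$ attained in $L^2_{loc}$. Assume that*
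$$|V_k(\theta+iy)|\le Ck^4y^{-1/2}\exp\big(\kappa y\tau_{Y_k}(\theta)+Cky^2\big).$$
*If $h(t)=\int b(\lambda)e^{i\lambda t}d\lambda$ with $b\in\mathcal C_c^\infty((\kappa,\infty))$, then*
$$\int_{\mathbb R}V_k(\theta_k+t/\tau_k)\,h(t)\,dt\to0 .$$

**Proof:** Choose $\alpha>0$ with $\operatorname{supp}b\subset[\kappa+2\alpha,\infty)$. Integration by parts gives
$$|h(t+iT)|\le C_je^{-(\kappa+2\alpha)T}(1+|t|)^{-j}\qquad(T\ge0,\ j\in\mathbb N).$$
Move the path of integration to $\mathrm{Im}\,t=T=(6/\alpha)\log k$. Then $y=T/\tau_k$ satisfies $ky^2\to0$ and $y^{-1/2}\le Ck$.

For $|t|\le\sqrt k$ and large $k$, (6) gives $|\tau_{Y_k}(\theta_k+t/\tau_k)/\tau_k-1|\le\alpha$. There the integrand is $O(k^5e^{-\alpha T}(1+|t|)^{-2})$, so this range contributes $O(1/k)$.

For $|t|>\sqrt k$ the integrand is $O(k^{5+C/\alpha}(1+|t|)^{-j})$ for every $j$. This contribution also tends to zero if $j$ is large. ■

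We also need a classical consequence of Poisson summation. Let $v\in L^1(\mathbb R)$ have spectrum in $[-1,1]$. Its Fourier transform vanishes at all nonzero integers, so $\sum_jv(t+2\pi j)$ is a.e. equal to the constant $\frac1{2\pi}\int v$. Hence, for a.e. $t$,
$$\sum_{j\in\mathbb Z}(-1)^jv(t+\pi j)=0,\qquad\text{and}\qquad\sum_{j\in\mathbb Z}v(t+2\pi j)=0\ \text{ if $v$ is odd}.\tag{18}$$
Isolating the term $j=0$ and integrating, we obtain
$$\int_{-\pi/2}^{\pi/2}|v|\le\frac12\int_{\mathbb R}|v|,\qquad\text{and}\qquad\int_0^\pi|v|\le\frac12\int_0^\infty|v|\ \text{ if $v$ is odd}.\tag{19}$$

**Proof of Theorem 6:** Suppose that one of the assertions fails along a sequence with $k=k(\varphi)\to\infty$. In case (ii), shrink $A$, keeping its type, so that $N_\varphi(A)=1+\delta$. Let $Y_k$ be the set of switching points. By (6) and (7), the $\theta$-interval of $A$ has length $O(1/k)$.

After passing to a subsequence, we are in one of two cases. In the *interior case* all arcs lie in $M_0$, and we let $\theta_k$ be the midpoint of the $\theta$-interval. In the *end case* all arcs reach the same end of $M$, say $\theta=0$, and we put $\theta_k=0$. The other end is treated in the same way.

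Use the variable $t=\tau_k(\theta-\theta_k)$. By (6) and (7), the arc $A$ becomes $|t|<\frac\pi2N_\varphi(A)+o(1)$ in the interior case, and $0<t<\pi N_\varphi(A)+o(1)$ in the end case.

*Step 1: Assertion (i).* Suppose $\psi_f\neq\varphi$. Let $w$ be $u_{\psi_f}-u_\varphi$, divided by its norm so that $\|w\|_M=1$. Estimate (9) and Theorem 1 are homogeneous, so they apply to $w$. Lemma 5 gives $\int_A|w|\ge\frac12$.

Put $V_k(\theta)=w(\cos\theta)\sin\theta$. By Theorem 1, $V_k$ lies within a bounded $\mathcal C^1$ distance of a trigonometric polynomial of degree $O(k)$ and bounded $L^1$ norm. Hence $|V_k|\le Ck$ and $|V_k'|\le Ck^2$ on $\mathbb R$. The functions
$$v_k(t)=|\Theta'(\cos\theta_k)|\,\tau_k^{-1}\,V_k(\theta_k+t/\tau_k)$$
are therefore uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a real function $v$.

Arclength on $M$ is $|\Theta'(\cos\theta)|\sin\theta\,d\theta$. In the interior case we conclude that
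$$\int_{\mathbb R}|v|\le1,\qquad\int_{|t|<(1-\delta)\pi/2}|v|\ge\tfrac12 .$$
In the end case $v$ is odd, and
$$\int_0^\infty|v|\le1,\qquad\int_0^{(1-\delta)\pi}|v|\ge\tfrac12 .$$

By (9) and (13), Lemma 6 applies with $\kappa=1$. Dominated convergence gives $\int vh=0$ for all the functions $h$ of that lemma. Since $v$ is real, its spectrum lies in $[-1,1]$, and so $v$ is entire. Comparison with (19) forces $v$ to vanish on an interval. Then $v\equiv0$, which is a contradiction.

*Step 2: Assertion (ii).* Suppose $\psi_f=\varphi$. Then $\mathcal F(\psi_f)>0$. Theorem 3 provides $\sigma$ with $\sigma=1$ on $A$, whose adjoint state vanishes on $Y_k$. Let $S,Q,\mu$ be the associated functions of Section 3.

Along a subsequence, $S(\theta_k+t/\tau_k)/\mu(\theta_k)$ converges weak-$*$ in $L^\infty(\mathbb R)$ to some $S_\infty$. By equicontinuity of the weights, $|S_\infty|\le1$, and $S_\infty=1$ on an interval of length $(1+\delta)\pi$.

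By (14), Lemma 6 applies to $V_k(\theta)=Q(e^{i\theta})$ with $\kappa=-1$. Taking imaginary parts, we find that $\int S_\infty h=0$ for every real Schwartz function $h$ with spectrum in $(-1,1)$. This property is invariant under translation, so we may centre the interval at $0$.

What remains is the Bohr–Logan argument for high-pass functions [17]. Choose $\lambda$ with $(1+\delta)^{-1}<\lambda<1$, and let
$$h_0(t)=\frac{\cos\lambda t}{\pi^2/4-\lambda^2t^2}.$$
This function is integrable and has spectrum $[-\lambda,\lambda]$. It is the $L^1$ limit of $h_0(t)h_1(\epsilon t)$ as $\epsilon\to0$, where $h_1$ is a real Schwartz function with compact spectrum and $h_1(0)=1$. Hence $\int S_\infty h_0=0$.

Apply the first identity in (18) to $h_0(\cdot/\lambda)$. For $|t|<\pi/2$, all terms with $j\ne0$ are negative. Integration gives
$$\int_{|t|<\pi/(2\lambda)}h_0=\int_{|t|>\pi/(2\lambda)}|h_0| .$$
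It follows that
$$0=\int_{\mathbb R} S_\infty h_0=\int_{|t|>\pi/(2\lambda)}\big(|h_0|+S_\infty h_0\big).$$
The last integrand is nonnegative. It is positive just beyond $\pi/(2\lambda)$, where $S_\infty=1$ and $h_0>0$. This is a contradiction. ■

### 4.3 Scattered outliers and step-function models

Divide $M$ into the $m$ arcs $A_i=\{\cos\theta:(i-1)\pi/m<\theta<i\pi/m\}$, $1\le i\le m$.

**Theorem 7** *Let $\varphi,\psi\in\mathcal D$, let $\varphi-\psi$ have at most $k$ sign changes, and let $\mathcal F(\psi)\le\mathcal F(\varphi)$. Let $0\le\lambda<\frac12$. Assume one of the following:*

- *$|E|\le c_0(k+1)^{-2}$;*
- *for some $m\ge C(k+1)/(1-2\lambda)$, we have $|E\cap A_i|\le\lambda|A_i|$ for all $i$.*

*Then*
$$\|\psi-\varphi\|_{L^1(\Gamma_2)}\le C\Big(\frac1{1-2\lambda}\int_{M\setminus E}|f-u_\varphi|\Big)^{1/(k+1)} .$$
*In particular, $\psi=\varphi$ if $f=u_\varphi$ outside $E$.*

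**Proof:** Let $w=u_\psi-u_\varphi$. Under the first assumption we have (16). Under the second, we derive a large sieve inequality from the Bernstein inequality, as in [3]. On each arc,
$$\int_{E\cap A_i}|w|\le\lambda|A_i|\sup_{A_i}|w|\le\lambda\int_{A_i}|w|+|A_i|\int_{A_i}|w'(x)|\,dx .$$
For $x\in A_i$ we have $|A_i|\le C(\sqrt{1-x^2}/m+1/m^2)$. Summing over $i$ and using (13),
$$\int_E|w|\le\Big(\lambda+\frac{C(k+1)}m\Big)\|w\|_M\le\Big(\lambda+\frac{1-2\lambda}4\Big)\|w\|_M ,$$
provided the constant in the condition on $m$ is large enough. In both cases Lemma 5 gives $\|w\|_M\le\frac4{1-2\lambda}\int_{M\setminus E}|f-u_\varphi|$. Apply Theorem 2. ■

The theorem applies to $\varphi\in\mathcal B_k$ and $\psi=\psi_f$. It also applies, with $k=2r-2$, when $\varphi\in\mathcal D$ is a step function with at most $r$ pieces and $\psi$ minimizes $\mathcal F$ among all such functions. In that case both the values and the jump points are unknown, and no separation of the jumps is required.

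### 4.4 The error for general coefficients

Put
$$\|h\|_*=\sup\Big\{\Big|\int_{\Gamma}h\Big|:\ \Gamma\text{ a subarc of }\Gamma_2\Big\},\qquad D(\varphi)=\int_{\Gamma_2}\min(\varphi-\varphi_-,\ \varphi_+-\varphi).$$

**Theorem 8** *Let $\varphi\in\mathcal D$ and $0<\eta\le|M|$. If $f\in L^1(M)$ equals $u_\varphi$ outside a set of measure at most $\eta$, then*
$$\|u_{\psi_f}-u_\varphi\|_M\le Ce^{-c/\sqrt\eta},\qquad\|\psi_f-\varphi\|_*\le C\sqrt\eta .$$
*For $f=f_\eta$ we have*
$$\|u_{\psi_f}-u_\varphi\|_M\ge\big(cD(\varphi)\big)^{C/\sqrt\eta},\qquad\|\psi_f-\varphi\|_*\ge cD(\varphi)\sqrt\eta .$$

**Proof:** Write $\psi=\psi_f$ and $w=u_\psi-u_\varphi$. For the upper bounds we may assume that $\eta$ is small. By (4),
$$w=w_\infty+L\rho,\qquad\rho=\big((\varphi-\psi)u_\varphi-\psi w\big)|\Theta'|\chi_I,\qquad|\rho|\le C,\qquad\int\rho=0 ,\tag{20}$$
where $w_\infty$ is a constant.

*Step 1: The states.* We follow the interpolation argument of [15]. By (20), the Chebyshev coefficients of $w|_J$ are bounded by $Ce^{-jy_0}$. So (12) gives, for all $m\ge1$,
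$$\|w\|_\infty\le Cm^2\|w\|_1+Ce^{-cm},\qquad\|w'\|_\infty\le Cm^4\|w\|_1+Ce^{-cm}.$$
Lemma 5 gives $\|w\|_M\le2\eta\|w\|_\infty$. Take $m=\lfloor c_2/\sqrt\eta\rfloor$ with $c_2$ small. Then $\|w\|_1+\|w'\|_\infty\le Ce^{-cm}$.

*Step 2: The coefficients.* The function $\partial w$ is holomorphic off $\overline I$ and uniformly bounded outside any fixed neighbourhood of $\overline I$. It is $O(e^{-cm})$ on $J$. By the two-constants theorem it is $O(e^{-cm})$, with a smaller $c$, on a fixed contour surrounding $\overline I$.

Write $I=(t_0-r,t_0+r)$. By (3) and Cauchy's formula, the Chebyshev polynomials $T_j$ satisfy
$$\Big|\int_I\rho(t)\,T_j\Big(\frac{t-t_0}r\Big)dt\Big|\le C^{j+1}e^{-cm}.$$
Let $X(t)=\int_{-\infty}^t\rho$. This function is Lipschitz and vanishes outside $I$. So the odd periodic extension of $X(t_0+r\cos\theta)$, $0<\theta<\pi$, is Lipschitz. Integration by parts bounds its $j$-th sine coefficient by $C^{j+1}e^{-cm}$.

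Approximation by the Jackson mean of degree $l$ now gives $\sup|X|\le C/l+C^le^{-cm}$. Taking $l$ to be a small multiple of $m$, we get $\sup|X|\le C/m$.

On $\mathbb R$, the function $L\rho$ is, up to sign, the Hilbert transform of $X$. Hence $\|L\rho\|_{L^2(\mathbb R)}\le C/m$. Step 1 then gives $|w_\infty|\le C/m$, and so $\|w\|_{L^2(I)}\le C/m$. By (20),
$$(\varphi-\psi)|\Theta'|=\frac{X'}{u_\varphi}+\frac{\psi w|\Theta'|}{u_\varphi}\qquad\text{on }I .$$
By (1) and (2), $1/u_\varphi$ is bounded in $H^1(I)$. Integrate over a subinterval of $I$, and integrate the first term by parts. This gives $\|\varphi-\psi\|_*\le C/m\le C\sqrt\eta$.

*Step 3: The lower bounds.* For $f=f_\eta$, Theorem 4(ii) gives $\psi\in\mathcal B_k$ with $k+1\le C/\sqrt\eta$. The difference $\varphi-\psi$ has constant sign on each of at most $k+1$ arcs. Therefore
$$D(\varphi)\le\|\varphi-\psi\|_{L^1(\Gamma_2)}\le(k+1)\|\varphi-\psi\|_* .$$
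Theorem 2 gives $\|w\|_M\ge(cD(\varphi))^{k+1}$, and we may choose $c$ so that $cD\le1$ on $\mathcal D$. Both lower bounds follow. ■

**Conclusion:** Without any penalty, $(OP)$ removes outliers completely for coefficients with finitely many switches between the bounds, and its breakdown point is of order $(k+1)^{-2}$. For all other coefficients the breakdown point is zero, but the error in the weak norm remains $O(\sqrt\eta)$. The exact threshold $N_\varphi(A)=1$ is established only for single arcs and as $k\to\infty$; for arbitrary sets we have determined the order of magnitude. The proofs use that $\Omega$ is planar and simply connected, and that the flux has one sign.
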